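# Transmission Neural Networks: From Risk Rankings to Turing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virus spread model behind Transmission Neural Networks (TransNNs) is a recurrent network with non-negative weights, no bias, and increasing concave activations. This work asks what such a network can compute. We show that the order of the infection probabilities of two nodes can follow any Turing machine with constant slowdown. On directed networks this happens with one transmission probability, one index case, and an epidemic that dies out exponentially fast. It is undecidable whether the prevalence ever rises, even when all transmission probabilities are $1/2$ and only one node has more than two outgoing links. On undirected networks the answer depends on whether activation levels may differ among links. With a single level, rankings away from the epidemic threshold are eventually periodic. With link-dependent levels, one fixed undirected network is a universal computer.

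## I. Introduction

### A. Motivation and Introduction

Gao and Caines [1] observed that a standard model of virus spread becomes a neural network when each infection probability $p$ is replaced by $-\log(1-p)$. They proved that the resulting TransNNs are universal function approximators. That theorem uses signed weights and a bias, and a network with negative weights no longer describes an epidemic.

The epidemic itself is a recurrent network with fixed parameters. For recurrent networks, the counterpart of universal approximation is the simulation of Turing machines. We therefore ask: *is the virus spread model itself a universal computer, and does it matter that its activation levels belong to links?*

A negative answer seems likely at first. The dynamics are monotone and concave, and for small transmission probabilities they contract to the disease-free state. These properties, however, do not determine which of two individuals is at greater risk at a given time. We show that this ranking can carry an arbitrary computation.

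### B. Related Literature

The model of [1] extends that of Chakrabarti et al. [2], whose global dynamics are analyzed in [3]. Its relation to the Markov chain with $2^n$ states is studied in [4]. In [5], inhibitory links are added to the model and used to build NOR gates. No inhibition is used here.

Recurrent networks with signed weights simulate Turing machines [6], [7]. In contrast, symmetric networks with nodal activations have energy functions that force limiting periods of at most two [8], [9]. Symmetric analog networks become universal when they are given an external clock [10]. The undirected networks below are autonomous.

For linear maps, comparing two coordinates along an orbit is the Positivity Problem, whose decidability is, to our knowledge, open (see [11]). The closest earlier result is the recent preprint [12]. It shows that positivity and comparison are undecidable for polynomial maps on $\mathbb Z^n$, including homogeneous maps and maps of degree two. There the polynomials can be designed freely. The virus spread model prescribes the update rule and has no gate that adds two probabilities exactly. On an undirected network, every signal also travels backwards.

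Several tools below are borrowed. Stacks are stored as digit expansions, as in [6]. A growing coordinate supplies the scale, as in [13]. Piecewise linear functions are written as tropical rational functions (see [14]). Products are obtained from finite differences of an activation function, as in [15].

### C. Contribution

This paper proves Turing universality for dying epidemics on directed networks with a single transmission probability (Theorem 1), and makes the computation visible in the epidemic curve (Theorem 2). Thus undecidability of comparison, known for general polynomial maps [12], holds for a narrow class of monotone multi-affine contractions of the unit cube.

For undirected networks, it separates a common activation level, which gives eventually periodic rankings away from the threshold (Theorem 3), from link-dependent levels, which give universality (Theorem 4). The main new device is a symmetric bundle of links whose activation levels cancel to high order, so that it transmits essentially in one direction.

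### D. Organization

Section II defines the model and the machines. Section III shows how differences between nodal states evaluate polynomials. Section IV treats directed networks, and Sections V and VI treat undirected ones. Section VII derives the undecidability results.

*Notation and Terminology:* We write $[n]\triangleq\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $\rho(\cdot)$ for the spectral radius. Logarithms are natural. For $\sigma\in\{0,1\}^D$, $|\sigma|$ is the number of ones. The relation $f\asymp g$ means that $f$ and $g$ are positive and that their ratio lies between two positive constants. Constants in $\asymp$ and $O(\cdot)$ can be computed from the network. They do not depend on time, on $w$ in Section IV, or on the initial condition in Section VI.

## II. Risk Rankings in Virus Spread Dynamics

Let $w_{ij}\in[0,1]$ be the transmission probability, or activation level, of the link from $j$ to $i$, with $w_{ij}=0$ if there is no link. Put $W=[w_{ij}]$. The model with single particle transmissions [1] is
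$$
1-p_i(k+1)=\prod_{j=1}^n\bigl(1-w_{ij}p_j(k)\bigr),\qquad i\in[n]. \tag{1}
$$
In the states $s_i\triangleq-\log(1-p_i)$, it is the TransNN
$$
s_i(k+1)=\sum_{j=1}^n\Psi(w_{ij},s_j(k)),\qquad \Psi(w,x)\triangleq-\log(1-w+we^{-x}). \tag{2}
$$
The network is *undirected* if $W$ is symmetric. A node without a self-loop heals in one step. If $\rho(W)<1$, the epidemic dies out exponentially fast [1, Theorem 1].

The *risk ranking* of nodes $a,b$ and the *prevalence* are
$$
r(k)\triangleq\operatorname{sgn}\bigl(p_a(k)-p_b(k)\bigr),\qquad I(k)\triangleq\sum_{i=1}^n p_i(k).
$$

A *stack machine* has finitely many states and $d$ stacks over the alphabet $\{1,2\}$. At each step it reads its state and the top symbols, where an empty stack reads $0$. It then changes state and, on each stack, pushes a symbol, pops a symbol if there is one, or does nothing. It runs forever.

The states are labelled by non-zero integers. The initial state is $1$, and the negative states are called *marked*. The *output* $\epsilon_t$ is $+1$ if the state after $t$ steps is marked, and $-1$ otherwise. With two stacks per tape, such machines simulate Turing machines with constant slowdown. Halting is represented by entering a marked state and staying there.

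## III. Polynomial Arithmetic with TLogSigmoid Links

### A. Encoding Machines by Polynomials

A stack with symbols $\tau_1,\dots,\tau_h$, listed from the top, has code $\sum_i\tau_i10^{1-i}$. A configuration has code $c=(c_0,\dots,c_d)$, where $c_0$ is the state and $c_1,\dots,c_d$ are the stack codes.

We store $c$ in a positive vector $\delta$ indexed by $\mathcal I\triangleq\{\mathsf R,\mathsf U,0,\dots,d\}$. The entries $\mathsf R$ and $\mathsf U$ provide a reference and a unit. Define
$$
M(\delta)\triangleq\log\frac{\delta_{\mathsf R}}{\delta_{\mathsf U}},\qquad X_j(\delta)\triangleq\log\frac{\delta_{\mathsf R}}{\delta_j},\quad 0\le j\le d.
$$
The vector $\delta$ represents $c$ when $X/M$ is close to $c$. A *form* is a non-empty sum of monomials in $\delta$ of equal degree, with repetitions allowed.

**Proposition 1 (Encoding That Tolerates Multiplicative Errors).** *From a stack machine one can compute an integer $K\ge1$ and forms $P_\alpha$, $\alpha\in\mathcal I$, of a common degree $D\ge2$, with the following property. Let $C\ge1$, and let positive vectors $\delta(t)$ and positive numbers $\lambda_t$ satisfy*
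$$
e^{-C}\le\frac{\delta_\alpha(t+1)}{\lambda_tP_\alpha(\delta(t))}\le e^{C},\qquad \alpha\in\mathcal I,\ t\ge0. \tag{3}
$$
*Let the initial configuration have code $c$ and stack heights at most $h$. Suppose that $M_0\triangleq M(\delta(0))$ satisfies*
$$
M_0\ge KC\,10^h,\qquad \|X(\delta(0))-M_0c\|\le C. \tag{4}
$$
*Then*
$$
\epsilon_t\log\frac{\delta_0(t)}{\delta_{\mathsf R}(t)}\ge\frac{M_0}{2},\qquad t\ge0. \tag{5}
$$

The proof is given in Appendix A. Exact simulation by homogeneous polynomial maps is known [12]. The tolerance in (3) is what allows an epidemic to carry out the iteration.

### B. Pairs and Cubes

Fix $w\in(0,1)$ and let $\psi\triangleq\Psi(w,\cdot)$. Then
$$
\psi'(x)=\frac{we^{-x}}{1-w+we^{-x}},\qquad \psi''=-\psi'(1-\psi').
$$
Thus $\psi'$ is decreasing, and $we^{-x}\le\psi'(x)\le w$ for $x\ge0$. By induction,
$$
(-1)^{D-1}\psi^{(D)}=\psi'\,Q_D(\psi'),
$$
where $Q_D$ is an integer polynomial, independent of $w$, with $Q_D(0)=1$. Its coefficients are given in [1, Section V]. Choose a rational $\varepsilon_D>0$ such that $1/2\le Q_D\le2$ on $[0,\varepsilon_D]$.

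**Lemma 1 (Multiplication).** *If $\zeta,\xi_1,\dots,\xi_D\ge0$ and $\psi'(\zeta)\le\varepsilon_D$, then*
$$
\tfrac12\,\psi'\Bigl(\zeta+\sum_l\xi_l\Bigr)\prod_l\xi_l\ \le\sum_{\sigma\in\{0,1\}^D}(-1)^{|\sigma|+1}\psi(\zeta+\sigma\cdot\xi)\ \le\ 2\psi'(\zeta)\prod_l\xi_l .
$$

*Proof.* The sum is the integral of $(-1)^{D-1}\psi^{(D)}(\zeta+t_1+\dots+t_D)$ over $\prod_l[0,\xi_l]$. The bounds follow from the choice of $\varepsilon_D$ and the monotonicity of $\psi'$. ∎

A *pair* $x$ consists of two nodes $x^0,x^1$, and its *gap* is $s_{x^1}-s_{x^0}$. The *contribution* of a set of nodes to this gap is the sum of the terms that they supply to $s_{x^1}$ in (2), minus the sum of those supplied to $s_{x^0}$.

A *$D$-cube* consists of nodes $v_\sigma$, $\sigma\in\{0,1\}^D$.

- It is *fed* by pairs $x_1,\dots,x_D$ if there is a link from $x_l^{\sigma_l}$ to $v_\sigma$ for every $l$ and $\sigma$.
- It is *read* by a pair $y$ if $v_\sigma$ has a link to $y^1$ for odd $|\sigma|$ and to $y^0$ for even $|\sigma|$.

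Feeding produces states of the form $\zeta+\sigma\cdot\xi$, with *sides* $\xi_l=\psi(s_{x_l^1})-\psi(s_{x_l^0})$. One step later, the contribution of the cube to the gap of $y$ is the sum in Lemma 1. Up to controlled factors, a cube therefore multiplies gaps. A pair that reads several cubes adds the products.

Both constructions below contain one cube for each monomial of each $P_\alpha$. They also contain an *observer pair* $a,b$. It reads the cubes of $P_0$ with $a$ in the role of $y^1$, and the cubes of $P_{\mathsf R}$ with $b$ in that role. Its gap is $s_a-s_b$.

## IV. Directed Networks with One Activation Level Are Universal Computers

### A. Computation in the Risk Ranking

**Theorem 1 (Universality of Dying Epidemics).** *From a stack machine started with empty stacks, one can compute a directed graph, nodes $a,b$, an index case, and a rational $w_0>0$ such that the following holds. Give all links the same probability $w\in(0,w_0]$. Let $p_i(0)=1$ at the index case and $p_i(0)=0$ elsewhere. Then $\rho(W)\le1/2$, the map (1) is a contraction, and*
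$$
r(k)=\begin{cases}\epsilon_t,&k=2t+3,\ t\ge1,\\ 0,&\text{otherwise.}\end{cases}
$$
*The graph can be chosen without self-loops, or with a self-loop at every node.*

*Proof.* **Step 1.** *The graph.* The nodes are divided into the following *households*.

- A seed pair $o$. The index case is $o^1$.
- Two relay pairs $u_1,u_2$, with links $o^\tau\to u_l^\tau$ for $\tau=0,1$.
- A $2$-cube, called the square, fed by $u_1,u_2$.
- Register pairs $x_{\alpha,l}$, for $\alpha\in\mathcal I$ and $l\in[D]$.
- For each monomial $\delta_{\beta_1}\cdots\delta_{\beta_D}$ of each $P_\alpha$, a $D$-cube fed by $x_{\beta_1,1},\dots,x_{\beta_D,D}$ and read by every $x_{\alpha,l}$.
- The observer pair.

The registers with $\alpha\in\{\mathsf U,0\}$ also read the square. Each other register $x$ receives links $v_{10}\to x^1$ and $v_{00}\to x^0$ from the square. For the version with self-loops, add all links inside each household, including the loops.

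**Step 2.** *Timing.* Call a household *balanced* when its states are all equal. All nodes of a household have equally many in-neighbours in any other given household. Hence a balanced household supplies the same input to all of them. The links inside a household also supply the same input to all its nodes.

By induction, the only households that can be unbalanced are:

- the seed at time $0$, the relays at time $1$, and the square at time $2$;
- the registers at odd times $k\ge3$;
- the cubes of the forms at even times $k\ge4$;
- the observer at odd times $k\ge5$.

The pairs $x_{\alpha,1},\dots,x_{\alpha,D}$ always have equal gaps. Let $\delta_\alpha(t)$ be their gap at time $2t+3$.

**Step 3.** *The gaps.* Let $w\le\min\{1/(2n),\varepsilon_2,\varepsilon_D\}$. The row sums of $W$ are at most $1/2$. Since the Jacobian of (1) is non-negative and bounded entrywise by $W$, the claims on contraction and spectral radius follow.

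For $k\ge1$ we have $s_i(k)\le-n\log(1-w)\le1$. On $[0,1]$ we have $w/e\le\psi'\le w$, so Lemma 1 applies throughout.

At time $1$ the relays have gap $-\log(1-w)\asymp w$. At time $2$ the square has sides $\asymp w^2$. Therefore
$$
\delta_{\mathsf U}(0)=\delta_0(0)\asymp w^5,\qquad \delta_{\mathsf R}(0)=\delta_1(0)=\dots=\delta_d(0)\asymp w^3 .
$$
This gives $X(\delta(0))=M_0(1,0,\dots,0)$ and $M_0=2\log(1/w)+O(1)$.

At time $2t+4$, the cube of $\delta_{\beta_1}\cdots\delta_{\beta_D}$ has sides $\xi_l\asymp w\,\delta_{\beta_l}(t)$. Lemma 1 yields
$$
\delta_\alpha(t+1)\asymp w^{D+1}P_\alpha(\delta(t)).
$$
Thus (3) holds with $\lambda_t=w^{D+1}$ and with $C$ independent of $w$. Condition (4) holds once $w$ is below a computable bound.

For $t\ge1$, the observer's gap at time $2t+3$ is exactly $\delta_0(t)-\delta_{\mathsf R}(t)$. By (5), its sign is $\epsilon_t$. ∎

### B. Computation in the Epidemic Curve

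Suppose that every link has probability $1/2$. By (1),
$$
I(k+1)\le\tfrac12\sum_j\operatorname{outdeg}(j)\,p_j(k). \tag{6}
$$
If all out-degrees are at most two, the prevalence never rises. One node with a third outgoing link is enough to make its rises follow a machine.

**Theorem 2 (Programmable Rebounds).** *From a stack machine started with empty stacks, one can compute a directed network with one index case, and an integer $\ell$, such that:*

1. *every link has probability $1/2$, and $\rho(W)<1$;*
2. *one node has out-degree three and all others have out-degree at most two;*
3. *$I(k+1)>I(k)$ if and only if $k=\ell(2t+3)$ for some $t\ge1$ with $\epsilon_t=+1$.*

*Proof.* Take the graph of Theorem 1 without self-loops. In it, $a$ and $b$ have no outgoing links. Choose $\ell\ge2$ with $2^{-\ell}\le w_0$ and $2^{\ell-1}\ge n$.

Make each node other than $a,b$ the root of a complete binary tree of depth $\ell-1$, directed away from the root. Move its outgoing links to distinct leaves. Give $a$ three new out-neighbours and $b$ one. Assign probability $1/2$ to all links.

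A path of $\ell$ such links transmits with probability $2^{-\ell}$. At multiples of $\ell$, the original nodes therefore follow Theorem 1 with $w=2^{-\ell}$, and all new nodes have probability zero. At other times all original nodes have probability zero.

Grouping the nodes by depth makes $W$ block cyclic. The diagonal blocks of $W^\ell$ have the same non-zero eigenvalues, and one of them is the matrix of Theorem 1. Hence $\rho(W)<1$.

If $\ell$ does not divide $k$, then $p_a(k)=0$, and (6) gives $I(k+1)\le I(k)$. If $\ell$ divides $k$, then (6) is an equality, because each out-neighbour of an original node has only one incoming link. In that case
$$
I(k+1)-I(k)=\tfrac12\bigl(p_a(k)-p_b(k)\bigr),
$$
and Theorem 1 completes the proof. ∎

## V. Undirected Networks: One Activation Level

When all links have the same level, (2) is a standard network $s(k+1)=A\psi(s(k))$ with a nodal activation. Symmetry of $A$ then restricts the exact ranking, however small the differences become.

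**Theorem 3 (Eventually Periodic Rankings).** *Let $W=wA$, where $A$ is a symmetric $0$–$1$ matrix and $w\in(0,1]$. If $w<1$, assume that no connected component of $A$ has spectral radius $1/w$. Then, for every initial condition and all nodes $a,b$, we have $r(k+2)=r(k)$ for all large $k$.*

Appendix B contains the proof. Convergence of the states, which is what an energy function provides, would not be enough: the states in Theorem 1 converge as well.

## VI. Undirected Networks: Multiple Activation Levels

In this section we temporarily allow parallel links, each of which supplies its own term to (2). They are removed at the end of the proof.

### A. A Symmetric Bundle That Transmits in One Direction

Two pairs $x,y$ are joined by a *filter of order $m$* as follows. For each $l\in[m]$ and $\tau\in\{0,1\}$, take $\binom ml$ undirected links of probability $l/(l+1)$. They join $y^\tau$ to $x^\tau$ if $l$ is odd, and to $x^{1-\tau}$ if $l$ is even.

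If either pair has states $s^0,s^1$, its contribution to the gap of the other is $\phi(s^1)-\phi(s^0)$, where
$$
\phi(s)\triangleq\sum_{l=1}^m(-1)^{l+1}\binom ml\Psi\Bigl(\frac l{l+1},s\Bigr).
$$
Put $z=e^{-s}$. The derivative of $\Psi(l/(l+1),s)$ is $1-1/(1+lz)$. A partial fraction expansion gives
$$
\phi'(s)=\sum_{l=0}^m\frac{(-1)^l\binom ml}{1+lz}=\frac{m!\,z^m}{\prod_{l=1}^m(1+lz)}\asymp e^{-ms},\qquad s\ge0. \tag{7}
$$
A pair with bounded states thus passes on its gap up to a constant factor. The gap of a pair with large states is damped by $e^{-ms}$, whereas an ordinary link damps it only by $e^{-s}$.

### B. Computation in the Risk Ranking

**Theorem 4 (Universality of Undirected Networks).** *From a stack machine one can compute a symmetric rational matrix $W$ and nodes $a,b$ with the following property. From any initial stack contents one can compute a rational vector $p(0)$ such that the solution of (1) satisfies $r(0)=0$ and*
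$$
r(k)=\epsilon_{\lfloor(k+1)/3\rfloor},\qquad k\ge1.
$$

*Proof.* **Step 1.** *The network.* All links are undirected. There are three groups of nodes.

- $\mathcal X$ contains pairs $x_\alpha$, $\alpha\in\mathcal I$.
- $\mathcal Y$ consists of pairs $y_\alpha$, $\alpha\in\mathcal I$, and the observer pair.
- $\mathcal V$ contains, for each monomial $\delta_{\beta_1}\cdots\delta_{\beta_D}$ of each $P_\alpha$, a cube fed by $x_{\beta_1},\dots,x_{\beta_D}$ and read by $y_\alpha$.

All feeding and reading links, including those of the observer, have probability $1/2$. Thus $\psi'(s)\asymp e^{-s}$ for $s\ge0$.

Add nodes to $\mathcal X$ and $\mathcal V$ until they have a common size $\Lambda\ge6D+1$. Make each of these two groups a complete graph with self-loops, using links of probability $1$. Finally, join each $y_\alpha$ to $x_\alpha$ by a filter of order $m=4\Lambda^2$.

The computation will travel in the direction $\mathcal X\to\mathcal V\to\mathcal Y\to\mathcal X$.

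**Step 2.** *Bounds on the backward signals.* Let $\Gamma\ge1$ bound the total input that a node can receive through links of probability less than $1$. Such a bound exists because $\Psi(w,\cdot)\le-\log(1-w)$.

Let $\mu\ge2\Gamma$ be large, and put $\mu_k\triangleq\Lambda^k\mu$. Assume that the initial states lie in
$$
[\mu_0,\mu_0+\Gamma]\ \text{on }\mathcal X,\qquad [\mu_2,\mu_2+\Gamma]\ \text{on }\mathcal V,\qquad [0,e^{-\mu_1}]\ \text{on }\mathcal Y. \tag{8}
$$
Set $\chi_0=\mu_0$ and $\nu_0=\mu_2$. For $k\ge1$, let $\chi_k$ and $\nu_k$ be the sums of the states at time $k-1$ over $\mathcal X$ and $\mathcal V$, respectively. Since $\Psi(1,s)=s$, the states at time $k$ lie in
$$
[\chi_k,\chi_k+\Gamma]\ \text{on }\mathcal X,\qquad [\nu_k,\nu_k+\Gamma]\ \text{on }\mathcal V,\qquad [0,\Gamma]\ \text{on }\mathcal Y.
$$
Hence $\Lambda\chi_k\le\chi_{k+1}\le\Lambda(\chi_k+\Gamma)$, and likewise for $\nu_k$. Summing a geometric series gives
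$$
\mu_k\le\chi_k\le2\mu_k,\qquad \mu_{k+2}\le\nu_k\le2\mu_{k+2}. \tag{9}
$$

The links of probability $1$ contribute nothing to any gap. The following bounds hold for every $k\ge0$.

(a) The cubes contribute $O(e^{-\mu_{k+2}})$ to the gap of any pair at time $k+1$. Indeed, both nodes of the pair have equally many links to each cube, and $\psi$ varies by $O(e^{-\nu_k})$ over the states of $\mathcal V$.

(b) The pair $x_\alpha$ contributes $O(e^{-m\chi_k})=O(e^{-4\mu_{k+2}})$ to the gap of $y_\alpha$ at time $k+1$, by (7).

(c) Every pair in $\mathcal Y$ has gap $O(e^{-\mu_{k+1}})$ at time $k$, by (a), (b) and (8).

**Step 3.** *The forward signals.* Let $g_\alpha(k)$ be the gap of $x_\alpha$ at time $k$. For $k\ge1$, let $f_\alpha(k)$ be the contribution of the cubes to the gap of $y_\alpha$ at time $k$. Let $f_\alpha(0)$ be the initial gap of $y_\alpha$. We prove two claims, valid once $\mu$ exceeds a computable constant.

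*Claim A. If $g_\alpha(k)\ge e^{-4\mu_k}$ for all $\alpha$, then for all $\alpha$,*
$$
f_\alpha(k+2)\asymp e^{-\nu_{k+1}-D\chi_k}P_\alpha(g(k)),\qquad f_\alpha(k+2)\ge e^{-3\mu_{k+3}}.
$$

At time $k+1$, the states of the cube of $\delta_{\beta_1}\cdots\delta_{\beta_D}$ are $\zeta+\sigma\cdot\xi+\eta_\sigma$. Here $\zeta$ is the state of $v_{0\cdots0}$, and
$$
\xi_l\asymp e^{-\chi_k}g_{\beta_l}(k).
$$
The term $\eta_\sigma$ is the difference between the inputs that $v_\sigma$ and $v_{0\cdots0}$ receive from $\mathcal Y$. By (c), $\eta_\sigma=O(e^{-\mu_{k+1}})$.

By (9) and the hypothesis, $\prod_l\xi_l$ is at least a constant times $e^{-6D\mu_k}$. Since $\Lambda\ge6D+1$,
$$
\eta_\sigma=O(e^{-\mu})\prod_l\xi_l. \tag{10}
$$

The true states and the points $\zeta+\sigma\cdot\xi$ all lie in $[\nu_{k+1},\nu_{k+1}+O(1)]$. On this interval $\psi'\asymp e^{-\nu_{k+1}}$ and $\psi'\le\varepsilon_D$. If all $\eta_\sigma$ vanished, Lemma 1 would give a contribution $\asymp e^{-\nu_{k+1}}\prod_l\xi_l$ to $f_\alpha(k+2)$. By (10), the $\eta_\sigma$ change this by a relative error $O(e^{-\mu})$. Summing over the cubes proves the first assertion.

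In particular, $f_\alpha(k+2)$ is at least a constant times $e^{-2\mu_{k+3}-6D\mu_k}$. The second assertion follows because $\mu_{k+3}-6D\mu_k\ge\mu$.

*Claim B. If $f_\alpha(k)\ge e^{-3\mu_{k+1}}$, then*
$$
g_\alpha(k+1)\asymp f_\alpha(k),\qquad g_\alpha(k+1)\ge e^{-4\mu_{k+1}}.
$$

The gap of $y_\alpha$ at time $k$ is $f_\alpha(k)+O(e^{-4\mu_{k+1}})\asymp f_\alpha(k)$. This follows from (b) when $k\ge1$, and from the definition when $k=0$. On $[0,\Gamma]$ we have $\phi'\asymp1$, so the contribution of $y_\alpha$ to $g_\alpha(k+1)$ is $\asymp f_\alpha(k)$.

By (a), the cubes contribute only $O(e^{-\mu_{k+2}})=O(e^{-\mu})f_\alpha(k)$. This proves the first assertion, and the second follows for large $\mu$.

**Step 4.** *The initial condition.* Let the initial configuration have code $c$ and stack heights at most $h$. Its entries lie in $[0,3]$. Let $\bar M$ be a large integer multiple of $10^h\log2$, and put
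$$
\bar\delta_{\mathsf R}=1,\qquad \bar\delta_{\mathsf U}=e^{-\bar M},\qquad \bar\delta_j=e^{-\bar Mc_j}.
$$
These are rational numbers in $(0,1]$. Next let $\mu$ be an integer multiple of $\log2$ that is large in terms of $\bar M$.

Start from the states $\mu_0$ on $\mathcal X$, $\mu_2$ on $\mathcal V$, and $0$ on $\mathcal Y$. For each $\alpha$, make three changes:

- add $\log(1+\bar\delta_\alpha)$ to the state of $x_\alpha^1$;
- add $\log(1+e^{-\mu_1}\bar\delta_\alpha)$ to the state of $y_\alpha^1$;
- add $\log(1+\bar\delta_\alpha)$ to the state of one node with odd $|\sigma|$ in one cube of $P_\alpha$.

Then $p(0)$ is rational, $r(0)=0$, and (8) holds. Moreover,
$$
g_\alpha(0)\asymp\bar\delta_\alpha,\qquad f_\alpha(0)\asymp e^{-\mu_1}\bar\delta_\alpha,\qquad f_\alpha(1)\asymp e^{-\mu_2}\bar\delta_\alpha .
$$
For large $\mu$, Claim A applies at $k=0$ and Claim B applies at $k=0,1$. Applying them alternately shows that both apply at every time.

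Each of the three sequences $\delta(t)=g(3t+i)$, $i=0,1,2$, therefore satisfies (3), with $C$ depending only on the network. Its first term is a scalar multiple of $\bar\delta$ up to bounded factors. Hence $M_0=\bar M+O(1)$ and $X(\delta(0))=M_0c+O(1)$. After enlarging $C$, condition (4) holds for all sufficiently large $\bar M$.

For $k\ge1$ the observer's gap is $f_0(k)-f_{\mathsf R}(k)$. By Claim B,
$$
\log\frac{f_0(k)}{f_{\mathsf R}(k)}=\log\frac{g_0(k+1)}{g_{\mathsf R}(k+1)}+O(1).
$$
For large $\bar M$, (5) shows that this has the sign $\epsilon_{\lfloor(k+1)/3\rfloor}$. All requirements on $\bar M$ and $\mu$ are computable.

**Step 5.** *Removal of parallel links.* Let $N$ bound the number of links between two nodes. Replace each node $i$ by copies $(i,\theta)$, $\theta\in\mathbb Z/N\mathbb Z$.

For $i<j$, replace the $l$th link between $i$ and $j$ by links of the same probability between $(i,\theta)$ and $(j,\theta+l)$, for all $\theta$. If $i$ has a self-loop, give one to each copy.

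The new network is undirected and has no parallel links. If all copies start from the state of their original, then by (2) they follow its trajectory. Any copies of $a$ and $b$ have the required ranking. ∎

## VII. Undecidable Questions about Virus Spread

**Corollary 1 (Undecidability).** *For the model (1) with rational data, no algorithm decides any of the following.*

1. *Whether $p_a(k)>p_b(k)$ for some $k$, on directed networks with one transmission probability, one index case, and $\rho(W)\le1/2$.*
2. *Whether the set of such $k$ has density zero, on the same networks.*
3. *Whether the prevalence ever rises, on networks with one index case and with properties 1 and 2 of Theorem 2.*
4. *Whether $p_a(k)>p_b(k)$ for some $k$, on a certain fixed undirected network, with $p(0)$ as the only input.*

*Proof.* Apply Theorems 1 and 2 to a machine that simulates a given Turing machine on an empty tape. If it never halts, there is no overtaking and no rise. If it halts, both occur, and the overtaking times in Theorem 1 have density $1/2$. This proves items 1–3. For item 4, apply Theorem 4 to a universal machine. ∎

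**Remark 1 (Comparison with the Markov Chain).** The model (1) is used as a tractable approximation of a Markov chain with $2^n$ states [4]. In that chain, the difference between two infection probabilities satisfies a rational linear recurrence. The positivity set of such a sequence always has a density [16], and one can decide whether this density is zero [17, Theorem 1.3 and the comment following it]. Question 2 is therefore decidable for the exact epidemic and undecidable for its approximation.

**Remark 2 (Size of the Gaps).** The gaps in both constructions shrink doubly exponentially in time. Like the Positivity Problem, the results concern exact comparisons. They do not obstruct forecasts to a fixed accuracy.

## VIII. Conclusion

The virus spread model is a universal computer without negative weights, biases or inhibition. On directed networks, one transmission probability and one index case suffice. On undirected networks, link-dependent activation levels give a universality that a common level cannot give away from the threshold.

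The following questions remain open.

(a) Theorem 3 does not cover $w<1$ with a component exactly at the threshold, where the normal form used in its proof is unavailable.

(b) Theorem 4 uses links of probability $1$. We do not know whether an undirected network with $\rho(W)<1$ can be universal.

(c) The least number of distinct activation levels in a universal undirected network has not been determined.

## Appendix A: Proof of Proposition 1

**Step 1.** *A piecewise linear update.* The *case* of a configuration is the vector $\gamma\in\mathbb Z^{d+1}$ formed by its state and top symbols. Its code satisfies $\|c-\gamma\|\le2/9$.

One machine step applies an affine map $T_\gamma$ to the code. Coordinate $0$ of $T_\gamma(y)$ is the new state. Coordinate $j\ge1$ is
$$
y_j,\qquad \tau+y_j/10,\qquad\text{or}\qquad 10(y_j-\gamma_j),
$$
according as the stack is unchanged, receives $\tau$, or is popped. Hence $L_\gamma(M,X)\triangleq20M\,T_\gamma(X/M)$ is linear with integer coefficients.

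Let the integer $B\ge1$ bound $\|T_\gamma(y)\|$ for all cases $\gamma$ and all $y$ within distance $1/3$ of any case. Define
$$
G_j(M,X)\triangleq\min_\gamma\Bigl[L_{\gamma,j}(M,X)+40B\max\{0,\ 3\|X-M\gamma\|-M\}\Bigr].
$$
Suppose that $M>0$ and $\|X/M-\gamma\|\le1/3$. The penalty term is zero for $\gamma$ and at least $40BM$ for every other case. All the linear terms have absolute value at most $20BM$. Therefore
$$
G(M,X)=20M\,T_\gamma(X/M). \tag{11}
$$

**Step 2.** *The forms.* For a form $F$, let $\widehat F(\delta)$ be minus the logarithm of its largest monomial. Then $\widehat{FE}=\widehat F+\widehat E$.

Consider the functions $\widehat F-\widehat E$, where $F$ and $E$ are forms of equal degree. This class contains $0$, $M$ and all $X_j$, and it is closed under addition and negation. It is also closed under minima, since
$$
\min\{\widehat F-\widehat E,\ \widehat{F'}-\widehat{E'}\}=\widehat{FE'+F'E}-\widehat{EE'}.
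$$
It therefore contains $20M$ and every $G_j$. Passing to a common denominator gives forms $P_\alpha$ of one degree $D\ge2$ such that
$$
\widehat P_{\mathsf U}-\widehat P_{\mathsf R}=20M,\qquad \widehat P_j-\widehat P_{\mathsf R}=G_j.
$$

Suppose that each $P_\alpha$ has at most $N$ monomials. Then $0\le\log P_\alpha+\widehat P_\alpha\le\log N$. Write $M_t=M(\delta(t))$ and $X(t)=X(\delta(t))$. The scalars $\lambda_t$ cancel in these quantities. Since $2C+\log N\le2NC$, (3) gives
$$
|M_{t+1}-20M_t|\le2NC,\qquad \|X(t+1)-G(M_t,X(t))\|\le2NC. \tag{12}
$$

**Step 3.** *Accumulation of errors.* Put $K=54BN$. By (4) and (12), $M_t\ge19^tM_0$.

Let $c(t)$ be the true code after $t$ steps. Let $h_j(t)\le h+t$ be the stack heights, and set $h_0(t)=0$. Define
$$
y(t)\triangleq X(t)/M_t,\qquad E_t\triangleq\max_j10^{h_j(t)}|y_j(t)-c_j(t)|.
$$
We prove by induction that $E_t\le1/9$. Initially, $E_0\le10^hC/M_0\le1/9$.

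If $E_t\le1/9$, then $y(t)$ is within $1/3$ of the true case $\gamma$. By (11) and (12),
$$
\|y(t+1)-T_\gamma(y(t))\|\le\frac{2NC(1+B)}{M_{t+1}}\le\frac{4BNC}{19^{t+1}M_0}.
$$
The map $T_\gamma$ erases the error in coordinate $0$. It multiplies the error in coordinate $j\ge1$ by $10^{h_j(t)-h_j(t+1)}$. Thus
$$
E_{t+1}\le E_t+\frac{4BNC\,10^h}{M_0}\Bigl(\frac{10}{19}\Bigr)^{t+1}.
$$
Summing these inequalities gives $E_{t+1}\le6BNC\,10^h/M_0\le1/9$, which completes the induction.

Consequently $X_0(t)/M_t$ is within $1/9$ of the non-zero integer $c_0(t)$, whose sign is $-\epsilon_t$. This proves (5). ∎

## Appendix B: Proof of Theorem 3

**Lemma 2 (No Oscillation).** *Let $G$ be real analytic near a fixed point, and suppose that all eigenvalues of its derivative there lie in $(0,1)$. Let $f$ be real analytic near that point. Along any orbit converging to the point, the sign of $f$ is eventually constant, possibly zero.*

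*Proof.* We use the Poincaré–Dulac theorem for attracting germs (see [18, Chapter 5]). It states that a holomorphic germ with eigenvalues $1>|\lambda_1|\ge|\lambda_2|\ge\dots>0$ is locally biholomorphically conjugate to a polynomial map
$$
y_i\mapsto\lambda_iy_i+N_i(y_1,\dots,y_{i-1}),
$$
in which every monomial $y^\kappa$ of $N_i$ satisfies $\lambda^\kappa=\lambda_i$.

By induction on $i$, for large $k$ we have $y_i(k)=R_i(k)\lambda_i^k$ with a polynomial $R_i$. Indeed, the increments of $y_i(k)/\lambda_i^k$ are polynomial in $k$.

Expand $f=\sum_\kappa f_\kappa y^\kappa$ in these coordinates, and put
$$
U_\theta(k)\triangleq\sum_{\lambda^\kappa=\theta}f_\kappa R(k)^\kappa .
$$
Only finitely many $\kappa$ have $\lambda^\kappa$ above a given positive number, so each $U_\theta$ is a polynomial. If all of them vanish identically, absolute convergence gives $f=0$ along the orbit for large $k$.

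Otherwise, take the largest $\theta$ with $U_\theta\not\equiv0$. Truncate the expansion at an order $N$ with $\lambda_1^N<\theta$. Along the orbit this gives $f=\theta^k(U_\theta(k)+o(1))$. Since $f$ is real, the leading coefficient of $U_\theta$ is real, and it determines the eventual sign. ∎

*Proof of Theorem 3.* It suffices to treat even times, because we can restart at time $1$. Isolated nodes have state zero from time $1$ and may be ignored.

First let $w=1$. Then $s(k)=A^ks(0)$. At even times, each entry of $A^k$ is a real combination of powers of non-negative numbers, and any such combination has an eventually constant sign. Hence each of $s_a,s_b$ is eventually always infinite or always finite at even times. If both are finite, their difference is again such a combination. This proves the claim for $w=1$.

Now let $w<1$, and put $F(s)=A\psi(s)$. The map $F^2$ acts separately on the connected components of $A^2$. The corresponding blocks of $A^2$ have positive diagonals and are therefore primitive.

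In the variables $e^{-s_i}$, each block of $F^2$ is the generating function of a multitype branching process. Every individual is childless with positive probability, and the mean matrix is the corresponding block of $w^2A^2$. Its Perron root is $w^2$ times the squared spectral radius of a component of $A$, so it differs from $1$.

For such a process, the iterates of the generating function from any point of the unit cube other than $\mathbf 1$ converge to the vector of extinction probabilities. This vector is $\mathbf 1$ if the Perron root is below $1$, and all its entries are below $1$ if the root is above $1$ [19, Chapter II, Theorems 7.1 and 7.2].

Let $J$ be the union of the blocks on which the initial state is not identically zero. At even times the state vanishes outside $J$, and on $J$ it converges to a finite fixed point $s^*$. On each block, the derivative of $F^2$ at $s^*$ has spectral radius below $1$:

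- On a subcritical block, $s^*=0$ and the derivative is the mean matrix.
- On a supercritical block, $s^*$ is positive. The inequality $x\psi'(x)<\psi(x)$ for $x>0$ gives $(F^2)'(s^*)s^*<s^*$ in every coordinate, and the derivative is a non-negative matrix.

Let $A_J$ consist of the rows of $A$ indexed by $J$, and let $V$ be its range. By symmetry of $A$, the two-step map on $\mathbb R^J$ is
$$
G(s)=A_J\,\psi\bigl(A_J^{\top}\psi(s)\bigr).
$$
It takes values in $V$, so $V$ contains $s^*$ and the orbit after its first step.

The derivative of $G$ at $s^*$ is $SD_2$, where $S=A_JD_1A_J^\top$ and $D_1,D_2$ are positive diagonal matrices. It is self-adjoint and positive semidefinite for the inner product $x^\top D_2y$. It is also injective on $V$. Indeed, if $x\in V$ and $SD_2x=0$, then $D_2x\in\ker S=V^\perp$, so $x^\top D_2x=0$ and $x=0$.

All eigenvalues of the derivative of $G|_V$ therefore lie in $(0,1)$. Lemma 2, applied to $G|_V$ and $f=s_a-s_b$, completes the proof. ∎
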